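# A Short Proof of the Corrected Guarantee for Flow Based Delivery in Guaranteed Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

In guaranteed advertising, a publisher must give each campaign a contracted number of exposures, and would like to use as little traffic as possible. Suppose there are $M$ exposures in total, and users are drawn independently from a known distribution on $n$ types with least probability $p_{\min}$. Zhang et al. (AAAI 2017) proposed a flow based policy for this setting. Their main theorem states that its competitive ratio is $1+O(n^{-\varepsilon/2})$ when $K=Mp_{\min}=\Omega(n^{\varepsilon})$.

We give a short proof, using a geometric series and Jensen's inequality, that the ratio is at most
$$\Big(\sqrt{1+2/K}+\sqrt{(\ln n)/K}\Big)^2 .$$
This is $1+O(n^{-\varepsilon/2}\sqrt{\ln n})$ under the original hypothesis, and $1+O(n^{-\varepsilon/2})$ when $K=\Omega(n^{\varepsilon}\ln n)$. We also show that the factor $\sqrt{\ln n}$ is necessary under the original hypothesis, even for the greedy rule of Zhang et al. The theorem is therefore false as printed, and the corrected error term has the best possible order for their policy.

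## Introduction

Much display advertising is sold through guaranteed delivery (GD). An advertiser names the user types it wants to reach and reserves a number of exposures in advance. The publisher then decides, one visitor at a time, which contract to serve.

Zhang, Wang, Li, Zhang, Lan, Li and Sun [10] measure a delivery policy by the expected number of visitors it needs to complete every contract. Their benchmark $Z_{flow}$ is the traffic that would be needed if each type arrived exactly in its expected proportion. Their policy follows a maximum flow computed in advance. Their main theorem is the following.

> **Printed statement** ([10, Theorem 2]). Fix $\varepsilon>0$ and suppose $Mp_{\min}=\Omega(n^{\varepsilon})$. Then the flow based policy (a) consumes at most $(1+O(n^{-\varepsilon/2}))Z_{flow}$ users in expectation, and (b) has competitive ratio $1+O(n^{-\varepsilon/2})$.

We do not prove this statement literally, because both (a) and (b) are false. Each error term lacks a factor $\sqrt{\ln n}$. We prove both assertions with this factor restored, for the same class of delivery rules and under the same hypothesis, and we show that no factor of smaller order would do.

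### Contributions

*A short proof of near optimality.* The argument has two steps.

1. The offline optimum is at least $Z_{flow}$ in expectation (Theorem 1). The proof in [10] uses an auxiliary random policy, a coupon collector integral, Wald's identity and a tight cut. We observe that the average of the offline assignments is already a feasible flow.
2. The policy consumes little more than $Z_{flow}$ when $Mp_{\min}$ is large compared with $\ln n$ (Theorem 2). The argument in [10] uses Chernoff and union bounds, a continuous surrogate variable, summation by parts and an integration that is omitted. We bound the expectation directly by one exponential moment, so no tail probability has to be estimated or summed.

The resulting inequality is explicit and needs no size assumption. When $Mp_{\min}=\Omega(n^\varepsilon)$, it confirms the ratio $1+1/\mathrm{poly}(n)$ announced in the introduction of [10]. The same calculation handles a distribution that is known only up to a bounded relative error (Theorem 3).

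*Tightness.* Two families of instances with $Mp_{\min}=\Theta(n^\varepsilon)$ show that the correction is forced (Theorem 4). On the first, (a) fails for every policy. On the second, (b) fails for the greedy rule of [10]. The upper bounds do not depend on these examples.

### Related Works

The closest work is [10], and we know of no other proof of its guarantee. The model, the policy and the statement of Theorem 1 come from that paper. So does the observation that the policy has finished once every type has met its quota.

Waiting for all quotas is a coupon collector problem. Newman and Shepp [6] treat equal quotas and probabilities, while May [5] and Shank and Yang [8] treat unequal ones. Long [3] gives precise asymptotics for equal probabilities and a growing common quota. Part (i) of Theorem 4 is a coarse estimate for this known problem, which we prove for completeness. We have not seen part (ii) elsewhere.

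Our tools are standard. Averaging offline solutions is common in online stochastic matching; see [4]. The counting step in Theorem 1 is the usual proof of Wald's identity [9] for nonnegative summands. The estimate for a geometric variable appears in Janson [2, (2.4)]. Bounding an expected maximum by Jensen's inequality is a textbook device [1, Section 2.5]. The examples use the second moment method for balls in bins, as in [7].

## Consumption Minimization Model

A bipartite graph $G$ joins campaigns $a_1,\dots,a_m$ to user types $u_1,\dots,u_n$, where $n\ge2$. Each campaign $a_i$ targets at least one type and requires a positive integer number $W_i$ of exposures. Users arrive independently and have type $u_j$ with probability $p_j>0$. Each user can be given to at most one campaign, which must target her type. Put
$$M=\sum_i W_i,\qquad p_{\min}=\min_j p_j,\qquad K=Mp_{\min}.$$

The *consumption* of a policy $\pi$ is the number of users who have arrived when the last contract is completed. We write $\mathbb E(\pi)$ for its expectation. The offline optimum $OPT$ is the least $t$ such that some assignment of the first $t$ users completes all contracts. A competitive ratio is an upper bound on $\mathbb E(\pi)/\mathbb E(OPT)$.

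Call a vector $(c_1,\dots,c_n)$ *sufficient* if there are numbers $x_{ij}\ge0$, supported on the edges of $G$, with
$$\sum_j x_{ij}=W_i\quad\text{for all } i,\qquad \sum_i x_{ij}\le c_j\quad\text{for all } j.$$
Equivalently, the network of [10] with sink capacities $c_j$ carries a flow of value $M$. Then $Z_{flow}$ is the least $z$ for which $(zp_j)_j$ is sufficient. Adding the constraints gives $M\le Z_{flow}$, and hence
$$1/p_{\min}\le Z_{flow}/K. \tag{1}$$

## Theoretical Analysis

We first bound the offline optimum from below and then bound the policy from above. Robustness and tightness follow.

### Lower Bound for the Offline Consumption

**Theorem 1** ([10]). *On every instance, $\mathbb E(OPT)\ge Z_{flow}$.*

*Proof.* We may assume that $\mathbb E(OPT)$ is finite. Choose, by any fixed rule, an assignment of the first $OPT$ users that gives each $a_i$ exactly $W_i$ users. Let $X_{ij}$ count the users of type $u_j$ given to $a_i$. Then $\sum_j\mathbb E(X_{ij})=W_i$. The event $OPT\ge t$ depends only on the first $t-1$ users, so
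$$\sum_i \mathbb E(X_{ij})\le\sum_{t\ge1}\Pr(OPT\ge t,\ \text{user } t\text{ has type }u_j)=p_j\,\mathbb E(OPT).$$
Thus the vector $(\mathbb E(OPT)\,p_j)_j$ is sufficient. ∎

### Analysis of the Delivery Policy

#### Flow Based Delivery Policy

The policy $\pi_f$ of [10] has two parts. Offline, it finds the least positive integer $\hat Z$ for which the *quotas* $q_j=\lceil\hat Zp_j\rceil$ are sufficient, together with an integer flow $(C_{ij})$ that witnesses this. In particular $\hat Z\le\lceil Z_{flow}\rceil$. Our upper bounds use only $\hat Z\le Z_{flow}+1$, so the rounding convention in the search for $\hat Z$ does not matter.

Online, the policy may use any delivery rule with the following property.

> **(R)** Once $q_j$ users of type $u_j$ have arrived, each campaign $a_i$ is either complete or has received at least $C_{ij}$ users of that type.

The concrete rule offered in [10] is the *greedy rule*. It keeps a counter on each edge, initially $C_{ij}$. A user of type $u_j$ goes to an incomplete neighboring campaign whose counter at $u_j$ is largest, if there is one, and that counter drops by one.

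The greedy rule satisfies (R). Indeed, suppose an incomplete campaign still had a positive counter at $u_j$ after $q_j$ users of that type. Then each of those users lowered a positive counter at $u_j$. These counters initially sum to at most $q_j$, so none could remain positive.

The analysis of $\pi_f$ rests on one estimate.

**Proposition 1.** *Let $q_1,\dots,q_n$ be positive integers with $q_j\le Lp_j$ for all $j$. Let $T$ be the first time at which every type $u_j$ has arrived at least $q_j$ times. Then*
$$\mathbb E(T)\le\big(\sqrt L+\sqrt B\big)^2,\qquad\text{where } B=(\ln n)/p_{\min}.$$

*Proof.* Fix $0<\lambda<1$ and put $\theta=\lambda p_{\min}$. The wait $X$ for the next user of type $u_j$ is geometric with parameter $p_j>\theta$. Summing a geometric series and using $1+y\le e^y$ twice, we get
$$\mathbb E\big(e^{\theta X}\big)=\frac{p_j}{p_j-1+e^{-\theta}}\le 1+\frac{\theta}{p_j-\theta}\le\exp\Big(\frac{\theta}{(1-\lambda)p_j}\Big).$$
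The arrival time $T_j$ of the $q_j$-th user of type $u_j$ is a sum of $q_j\le Lp_j$ independent such waits. Since $T=\max_jT_j$, Jensen's inequality gives
$$e^{\theta\,\mathbb E(T)}\le\mathbb E\big(e^{\theta T}\big)\le\sum_j\mathbb E\big(e^{\theta T_j}\big)\le n\,e^{\theta L/(1-\lambda)}. \tag{2}$$
Hence $\mathbb E(T)\le L/(1-\lambda)+B/\lambda$. Take $\lambda=\sqrt B/(\sqrt L+\sqrt B)$. ∎

**Theorem 2.** *On every instance, and for every delivery rule satisfying (R),*
$$\mathbb E(\pi_f)\le\Big(\sqrt{1+2/K}+\sqrt{(\ln n)/K}\Big)^2 Z_{flow},$$
*and the same factor bounds $\mathbb E(\pi_f)/\mathbb E(OPT)$. For fixed $\varepsilon>0$, this factor is*

- *$1+O(n^{-\varepsilon/2}\sqrt{\ln n})$ if $Mp_{\min}=\Omega(n^\varepsilon)$;*
- *$1+O(n^{-\varepsilon/2})$ if $Mp_{\min}=\Omega(n^\varepsilon\ln n)$.*

*Proof.* Let $T$ be the time at which all quotas are met. By (R), a campaign $a_i$ that is incomplete at time $T$ would have received at least $\sum_jC_{ij}=W_i$ users, which is absurd. So the consumption is at most $T$. By (1),
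$$\frac{q_j}{p_j}\le Z_{flow}+1+\frac1{p_j}\le\Big(1+\frac2K\Big)Z_{flow},\qquad B\le\frac{\ln n}{K}\,Z_{flow}.$$
Proposition 1 now gives the inequality, and Theorem 1 gives the ratio. For $K\ge\ln n$ the factor is $1+O(\sqrt{(\ln n)/K})$, which yields the two special cases. ∎

This completes the proof of the main result.

#### Robustness

Suppose the offline part is run with an estimated distribution $(\hat p_j)$. The robustness theorem of [10] is derived from the printed statement. Proposition 1 gives a version with the corrected factor directly. Below, $K$, $Z_{flow}$ and all expectations refer to the true distribution.

**Theorem 3.** *Let $0\le\delta<1$, and suppose $(1-\delta)p_j\le\hat p_j\le(1+\delta)p_j$ for all $j$. Let $\hat\pi_f$ be the flow based policy built from $(\hat p_j)$, with any rule satisfying (R). Then*
$$\mathbb E(\hat\pi_f)\le\frac{1+\delta}{1-\delta}\Big(\sqrt{1+3/K}+\sqrt{(\ln n)/K}\Big)^2Z_{flow}.$$
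*The bound also holds with $\mathbb E(OPT)$ or $\mathbb E(\pi_f)$ in place of $Z_{flow}$.*

*Proof.* Put $\gamma=(1+\delta)/(1-\delta)\ge1$. The vector $(Z_{flow}\,\hat p_j/(1-\delta))_j$ is sufficient, so $\hat Z\le Z_{flow}/(1-\delta)+1$. The quotas $q_j=\lceil\hat Z\hat p_j\rceil$ therefore satisfy
$$q_j/p_j\le\gamma Z_{flow}+2+1/p_j\le\gamma(1+3/K)Z_{flow}.$$
Apply Proposition 1 as before. The last assertion follows from $Z_{flow}\le\mathbb E(OPT)\le\mathbb E(\pi_f)$. ∎

#### Tightness

Consider two instances. Each has $n$ equally likely types, $Z_{flow}=M=2nk$ and $K=2k$.

- In $I_1$, for each $j$, campaign $a_j$ targets only $u_j$ and requires $2k$ exposures.
- In $I_2$, for each $j$, campaign $a_j$ targets only $u_j$ and requires $k$ exposures. One further campaign $b$ targets every type and requires $nk$ exposures.

**Theorem 4.** *Let $k=k(n)$ be integers with $k/\ln n\to\infty$, and put $\eta=\frac1{25}\sqrt{(\ln n)/k}$. For all sufficiently large $n$:*

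*(i) on $I_1$, $\mathbb E(OPT)\ge(1+\eta)Z_{flow}$;*

*(ii) on $I_2$, the flow based policy with the greedy rule has $\mathbb E(\pi_f)\ge(1+\eta)\,\mathbb E(OPT)$, however it breaks ties.*

The proof is in the supplemental material. Take $k=\lceil n^\varepsilon\rceil$. The hypothesis of the printed statement then holds, while $\eta=\Theta(n^{-\varepsilon/2}\sqrt{\ln n})$. So (i) refutes (a), (ii) refutes (b), and both match the error term of Theorem 2 up to a constant factor.

**Remark 1.** The gap in [10] lies in the omitted integration. That step asserts that the expected consumption is at most $(1+\varepsilon')\hat Z+o(1)$, and it is applied with $\varepsilon'=\Theta(n^{-\varepsilon/2})$. The tail bound being integrated starts at $n\exp(-\Theta(\varepsilon'^2\hat Zp_{\min}))$. When $\hat Zp_{\min}=\Theta(n^\varepsilon)$, this is of order $n$ and gives no information.

## Conclusions and Future Works

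For $Mp_{\min}=\Omega(n^\varepsilon)$, the near optimality of flow based delivery follows from an averaging argument and one exponential moment. In this regime the worst-case relative error of the policy has order exactly $n^{-\varepsilon/2}\sqrt{\ln n}$, whether it is measured against $Z_{flow}$ or against the offline optimum.

No policy can avoid the logarithm against $Z_{flow}$. Against the offline optimum, our lower bound concerns only the greedy rule. We leave open whether some other online policy has competitive ratio $1+O(n^{-\varepsilon/2})$ under the original hypothesis.

## Supplemental Material

### Omitted Proofs

It remains to prove Theorem 4. All limits are as $n\to\infty$, and $y^+=\max(y,0)$. Set
$$d=\Big\lfloor\tfrac1{10}\sqrt{k\ln n}\Big\rfloor,\qquad \mu=2k-d,\qquad t=n\mu=M-nd.$$
Then $d/\sqrt k\to\infty$ and $d/k\to0$, so we may assume $d\ge2$ and $8d\le k\le\mu$. Let $N_j$ count the users of type $u_j$ among the first $t$. It is binomial, with mean and mode $\mu$ and variance at most $\mu$.

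**Fact 1.** *With probability $1-o(1)$, some $j$ has $N_j\le2k-4d$.*

*Proof.* Let $f(r)=\Pr(N_1=\mu-r)$. By Chebyshev's inequality, $|N_1-\mu|<2\sqrt\mu$ with probability at least $3/4$. This range contains at most $5\sqrt\mu$ integers and $\mu$ is the mode, so $f(0)\ge1/(7\sqrt\mu)$. For $1\le r\le4d\le\mu/2$,
$$\frac{f(r)}{f(r-1)}=\frac{(n-1)(\mu-r+1)}{(n-1)\mu+r}\ge\frac{\mu-r}{\mu+r}\ge e^{-3r/\mu}.$$
Multiplying these ratios gives $f(r)\ge f(0)e^{-48d^2/k}\ge f(0)/\sqrt n$ for $0\le r\le4d$.

Put $s=2k-4d=\mu-3d$ and $\rho=\Pr(N_1\le s)$. Summing over $3d\le r\le4d$, we obtain
$$n\rho\ge\frac{d\sqrt n}{7\sqrt{2k}}\to\infty .$$

Let $i\ne j$. Given $N_i=h$, the variable $N_j$ is binomial with parameters $t-h$ and $1/(n-1)$. So $\Pr(N_j\le s\mid N_i=h)$ is nondecreasing in $h$, and therefore $\Pr(N_i\le s,\ N_j\le s)\le\rho^2$. The number of indices $j$ with $N_j\le s$ thus has mean $n\rho$ and variance at most $n\rho$. By Chebyshev's inequality, it is zero with probability at most $1/(n\rho)=o(1)$. ∎

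*Proof of Theorem 4.* Both parts use the following observation. Suppose that, with probability $1-o(1)$, some campaign $a_j$ still lacks at least $2d$ exposures after $t$ users. Each further user of type $u_j$ takes $n$ arrivals on average. So, conditional on this event, the expected consumption is at least $t+2dn=M+dn$. The consumption is always at least $M$, so its expectation is at least
$$M+(1-o(1))\,dn=M\Big(1+\big(\tfrac1{20}-o(1)\big)\sqrt{(\ln n)/k}\Big). \tag{3}$$

(i) On $I_1$ it is optimal to give each user of type $u_j$ to $a_j$ until $a_j$ is complete. By Fact 1, with probability $1-o(1)$ some $a_j$ lacks at least $4d$ exposures at time $t$. Hence (3) bounds $\mathbb E(OPT)$ from below. Since $Z_{flow}=M$, part (i) follows.

(ii) We first bound the offline optimum on $I_2$. Let $T$ be the time at which every type has arrived $k$ times. Then $OPT\le\max(M,T)$, because we can give $k$ users of type $u_j$ to each $a_j$ and any $nk$ others to $b$. Apply (2) with $L=nk$, $\lambda=1/4$ and $\theta=1/(4n)$. Since $y^+\le e^{\theta y}/\theta$,
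$$\mathbb E(OPT)-M\le\mathbb E\big((T-M)^+\big)\le4n\,e^{-k/2}\cdot ne^{k/3}=o(1). \tag{4}$$

Now consider the greedy rule. The quotas are all equal and sum to at least $M$, and $\hat Z\le M$. So every quota is $2k$. The flow is then unique, with $k$ units on every edge of $G$. While $b$ is incomplete, the rule therefore splits the first $2k$ users of type $u_j$ in consecutive pairs, giving one user of each pair to $a_j$ and the other to $b$. Later users of that type go to $b$.

It follows that, by time $t$, campaign $b$ has received at most
$$\tfrac12(N_j+1)+\tfrac12(N_j-2k)^+$$
users of type $u_j$. This remains true if $b$ is completed before time $t$, because the expression increases with $N_j$. Summing over $j$, we see that $b$ can be complete at time $t$ only if
$$\sum_j(N_j-2k)^+\ge2nk-t-n=n(d-1).$$
Each summand has expectation at most $\mathbb E|N_j-\mu|\le\sqrt{2k}$. By Markov's inequality, $b$ is complete at time $t$ with probability at most $\sqrt{2k}/(d-1)=o(1)$.

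Combining this with Fact 1, with probability $1-o(1)$ campaign $b$ is incomplete at time $t$ and some $N_j\le2k-4d$. In that case $a_j$ has received at most $\lceil N_j/2\rceil\le k-2d$ users. So (3) bounds $\mathbb E(\pi_f)$ from below. Comparing with (4) proves (ii). ∎
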